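# Approximation algorithms for the robust facility leasing problem with time-dependent prices

Claude

*Autonomous unpublished manuscript*

**Abstract** The known 3-approximation algorithms for offline metric facility leasing require a lease to cost the same whenever it starts. We ask what happens if every start time has its own price. The input is then an explicit list of leases, each with a location in a metric space, an arbitrary time interval and an arbitrary nonnegative price. When all clients must be served, or may be rejected at individual penalties, we give a deterministic $(2.24+\varepsilon)$-approximation algorithm, measured against the natural linear program. For the robust problem, in which at most $q$ clients may be rejected and $q$ is part of the input, we give a deterministic 2.63-approximation algorithm. Both ratios improve on 3 even for constant prices. The method is to compute a proportionally fair dual solution and then run a local search on its tight leases.

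**Keywords** Facility leasing problem · Time-dependent prices · Robust · Approximation algorithm · Local search

## 1 Introduction

In the metric uncapacitated facility location problem (UFLP), one opens facilities and connects each client to one of them, so as to minimize the opening costs plus the connection distances. Shmoys et al. [19] gave the first constant approximation ratio, and a long line of work led to the ratio 1.488 of Li [15]. The hardness threshold $1.463\ldots$ of Guha and Khuller [9] has recently been matched [10,18]. Charikar et al. [5] introduced two ways of discarding remote clients. One charges a penalty for each rejected client. The other, called robust, allows at most $q$ rejections.

The facility leasing problem (FLE) of Anthony and Gupta [2] adds time. Each client arrives in a given period, and a facility can serve it only under a lease covering that period. There are $K$ lease lengths, and the price of a lease is determined by its location and its length. Nagarajan and Williamson [17] gave a 3-approximation algorithm. The same ratio was obtained by de Lima et al. [6] for the version with penalties (FLEWP) and by Han et al. [11] for the robust version (RFLE). To our knowledge, these are the best published ratios.

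All three algorithms select leases in the manner of Jain and Vazirani [12] and then buy, with each selected lease, one copy shifted earlier and one shifted later. This is affordable only because shifting preserves the price. The work of Han et al. [11] runs into this assumption. Their preprocessing makes one guessed lease free, while its shifted copies keep the old price. To improve their ratio from 6 to 3, they exempt this lease and one other from being copied.

Their modified instance thus has one price that depends on the start time. We ask whether a constant ratio survives when all prices do, as with seasonal rents or facilities that are offered only on certain dates. A shifted copy may now be arbitrarily expensive, or may not exist. Fluctuating prices have been studied for online rental and leasing problems [3,8]. The special case of nested lease intervals is priority facility location, for which Luo [16] gives the ratio 1.853 with outliers. For arbitrary intervals and prices we know of no earlier constant ratio, even without outliers.

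We write TFLE, TFLEWP and TRFLE for the three offline metric problems with time-dependent prices. We obtain the ratio $2.24+\varepsilon$ for the TFLE and the TFLEWP, and the ratio 2.63 for the TRFLE. These results include the FLE, the FLEWP and the RFLE as special cases.

Our algorithms never shift a lease, and they do not use dual ascent. We take the dual solution that approximately maximizes the sum of the *logarithms* of the client budgets, which is the objective of Eisenberg and Gale [7]. We then add and drop tight leases according to an auxiliary potential. This is a non-oblivious local search in the sense of Khanna et al. [13]. In the analysis, an addition is weighted by a Lagrange multiplier of the logarithmic program, and a deletion by the reciprocal of the largest detour it causes. We use only one fact about time, which is familiar from line covering problems such as those in [4]: among intervals with a common point, two cover the union of all.

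For outliers, we guess the expensive part of an optimal solution, as in [5,11]. We then combine two Lagrangian solutions, as in [12,14], by pipage rounding [1]. The general combination of Könemann et al. [14] loses a factor $4/3$. A finer form of our cost bound reduces the loss to $27/23$.

Section 2 states the problems and the linear programs. Section 3 treats the TFLE and the TFLEWP, and Sect. 4 treats the TRFLE. Section 5 gives a lower bound on the integrality gap and some open questions.

## 2 Preliminaries

An instance has a set $\mathcal D$ of $n$ clients and an explicit list $\mathcal F$ of $m$ leases, all located in one metric space. Client $j$ arrives in period $t_j$. Lease $g$ is active during an interval $I_g$ and has a price $f_g\ge0$. All data are rational. In the FLE it suffices to consider leases that start at an arrival time, so the FLE has such a description of polynomial size.

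The serving cost $c_{gj}$ is the distance between $g$ and $j$ if $t_j\in I_g$, and is $\infty$ otherwise. By the triangle inequality,
$$c_{hj'}\le c_{gj'}+c_{gj}+c_{hj}\qquad\text{whenever }t_{j'}\in I_h. \tag{1}$$
For $S\subseteq\mathcal F$, let $f(S)=\sum_{g\in S}f_g$ and $d_j(S)=\min_{g\in S}c_{gj}$, where $\min\emptyset=\infty$. We write $x^+=\max\{x,0\}$.

- In the TFLEWP, client $j$ has a penalty $\pi_j\in[0,\infty]$, and we minimize $f(S)+\sum_j\min\{d_j(S),\pi_j\}$. The TFLE is the case in which all penalties are infinite.
- In the TRFLE, an integer $0\le q<n$ is given. We minimize $\operatorname{cost}(S)$, defined as $f(S)$ plus the sum of the $n-q$ smallest values $d_j(S)$.

We assume that the optimal value $OPT$ is finite. The natural relaxation of the TFLEWP is
$$
\begin{aligned}
\min\quad&\sum_g f_gy_g+\sum_{g,j}c_{gj}x_{gj}+\sum_j\pi_jz_j\\
\text{s.t.}\quad&\sum_g x_{gj}+z_j\ge1\quad\forall j,\qquad x_{gj}\le y_g\quad\forall g,j,\qquad x,y,z\ge0 .
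\end{aligned}\tag{2}
$$
Variables and constraints indexed by a pair $(g,j)$ are present only if $t_j\in I_g$, and $z_j$ is omitted if $\pi_j=\infty$. The dual program maximizes $\sum_j\alpha_j$ subject to $\alpha\ge0$ and
$$
\alpha_j-\beta_{gj}\le c_{gj}\quad\forall g,j,\qquad \sum_j\beta_{gj}\le f_g\quad\forall g,\qquad \alpha_j\le\pi_j\quad\forall j,\qquad\beta\ge0. \tag{3}
$$
We call $\alpha_j$ the *budget* of client $j$. A lease $g$ is *tight* if $\sum_j(\alpha_j-c_{gj})^+=f_g$. Throughout the paper, $\rho=2.24$.

## 3 A $(2.24+\varepsilon)$-approximation algorithm for the TFLEWP

Section 3.1 states the algorithm. Section 3.2 shows that it is well defined and efficient, and Sect. 3.3 bounds its cost.

### 3.1 The main algorithm

The parameters are a rational $B>0$ and a positive integer $H$. We put $\eta=B/H$. The algorithm assumes that $\pi_j\le B$ for all $j$. This assumption is removed in Theorem 5.

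We replace the logarithm by a piecewise linear function. Let $\psi:\mathbb R\to\mathbb R$ be continuous, with $\psi(0)=0$ and slope $1/(i\eta)$ on $[(i-1)\eta,i\eta]$ for $i=1,\dots,H$. The first and last pieces extend to infinity. Then $\psi$ is concave and strictly increasing, and every supergradient $w$ of $\psi$ at a point $a\in[0,B]$ satisfies
$$\max\{a,\eta\}\le 1/w\le a+\eta. \tag{4}$$
We also define $\varphi(N)=\sum_{i=1}^Ne_i$, where
$$e_1=e_2=0,\qquad e_3=0.24,\qquad e_4=0.33,\qquad e_i=0.42\quad(i\ge5).$$

**Algorithm 1**

**Phase 1. Computing the budgets.**

*Step 1.1.* Maximize $\sum_j\psi(\alpha_j)$ subject to (3). Let $(\alpha,\beta)$ be an optimal solution.

*Step 1.2.* Let $\mathcal T$ be the set of tight leases.

**Phase 2. Selecting the leases.**

*Step 2.1.* Take a set $R\subseteq\{j:\alpha_j<\pi_j\}$ of *required* clients. Unless stated otherwise, take the whole set. For $S\subseteq\mathcal T$, define $N_j(S)=|\{g\in S:c_{gj}<\alpha_j\}|$ and
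$$
\Phi_j(S)=\begin{cases}\alpha_j^2\,\varphi(N_j(S))+(\alpha_j+\eta)\,(d_j(S)-\alpha_j)^+,&j\in R,\\[2pt] \alpha_j^2\,\varphi(N_j(S)),&j\notin R.\end{cases}
$$
Let $\Phi=\sum_j\Phi_j$.

*Step 2.2.* Set $S:=\mathcal T$. While adding a lease of $\mathcal T\setminus S$ or dropping a lease of $S$ decreases $\Phi(S)$ by more than $\eta^2$, make such a move.

*Step 2.3.* Output $S$ and $M:=R\cup\{j:N_j(S)\ge1\}$. Serve each $j\in M$ at cost $d_j(S)$ and reject the other clients.

The first term of $\Phi_j$ discourages a client from contributing to more than two leases. The second keeps an active lease close to each required client.

### 3.2 The analysis of the feasibility

Step 1.1 is a feasible and bounded linear program of size polynomial in the input size and $H$. Its solution satisfies $\alpha\ge0$, because raising a negative budget to zero preserves (3) and increases the objective. Hence $(\alpha,\beta)$ is feasible for the dual of (2).

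The next lemma is the reason for choosing a logarithmic objective.

**Lemma 1** *There are numbers $\lambda_g\in[0,1/\eta]$, $g\in\mathcal T$, such that*

(i) *$\displaystyle\alpha_j\sum_{g\in\mathcal T:\,c_{gj}<\alpha_j}\lambda_g\le1$ for every client $j$;*

(ii) *$\displaystyle(\alpha_j+\eta)\sum_{g\in\mathcal T:\,c_{gj}\le\alpha_j}\lambda_g\ge1$ for every client $j$ with $\alpha_j<\pi_j$.*

*Proof* By the optimality conditions, the first three groups of constraints in (3) have multipliers $\xi_{gj},\lambda_g,\zeta_j\ge0$ with the following properties.

- A multiplier is positive only if its constraint holds with equality.
- The number $w_j:=\sum_g\xi_{gj}+\zeta_j$ is a supergradient of $\psi$ at $\alpha_j$.
- We have $\xi_{gj}\le\lambda_g$, with equality if $\beta_{gj}>0$.

Suppose that $\lambda_g>0$. Then $\sum_j\beta_{gj}=f_g$. If $\beta_{gj}>0$, then $\xi_{gj}>0$, and so $\beta_{gj}=\alpha_j-c_{gj}$. If $\beta_{gj}=0$, then $\alpha_j\le c_{gj}$. Hence $g$ is tight.

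If $c_{gj}<\alpha_j$, then $\beta_{gj}>0$ and $\lambda_g=\xi_{gj}$. The sum in (i) is therefore at most $w_j$, and (4) gives (i).

If $\alpha_j<\pi_j$, then $w_j=\sum_g\xi_{gj}$. Every $g$ with $\xi_{gj}>0$ is tight and has $c_{gj}=\alpha_j-\beta_{gj}\le\alpha_j$. The sum in (ii) is therefore at least $w_j$, and (4) gives (ii).

Finally, replace each $\lambda_g$ by $\min\{\lambda_g,1/\eta\}$. This preserves (i). It also preserves $\xi_{gj}\le\lambda_g$, and hence (ii), because $\xi_{gj}\le w_j\le1/\eta$. □

**Lemma 2** *Step 2.2 makes at most $nmH^2$ moves. At its end, $d_j(S)<\infty$ for every $j\in M$.*

*Proof* Lemma 1(ii) gives $d_j(\mathcal T)\le\alpha_j$ for all $j\in R$. Thus $\Phi(\mathcal T)\le nmB^2=nmH^2\eta^2$. Since $\Phi\ge0$, the bound on the number of moves follows. The potential stays finite, so $d_j(S)<\infty$ for $j\in R$. Every other client of $M$ has $d_j(S)<\alpha_j$. □

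### 3.3 The analysis of the approximation ratio

Let $S$ be the output of Algorithm 1 and write $N_j=N_j(S)$. For $g\in S$, define the *detour*
$$\delta_g=\max_{j\in R}\bigl(d_j(S\setminus\{g\})-d_j(S)\bigr)\in[0,\infty],$$
with $\delta_g=0$ if $R=\emptyset$. For a client $j$, let $r_1(j)\le\dots\le r_{N_j}(j)$ be the serving costs $c_{gj}$ of the leases $g\in S$ with $c_{gj}<\alpha_j$. If there are many such leases, most of them have a small detour.

**Lemma 3** *For every client $j$ with $N_j\ge3$,*
$$\sum_{g\in S:\,c_{gj}<\alpha_j}\frac1{\delta_g+\eta}\ \ge\ \sum_{i=3}^{N_j}\frac1{r_{i-1}(j)+r_i(j)+\eta},$$
*where $1/\infty=0$.*

*Proof* Fix $3\le i\le N_j$ and consider the $i$ leases that realize $r_1(j),\dots,r_i(j)$. Their intervals all contain $t_j$. Mark one that starts earliest and one that ends latest. The marked intervals cover all $i$ intervals.

Let $g$ be an unmarked lease among these $i$, and let $j'\in R$ be a client whose distance increases when $g$ is dropped. Then $d_{j'}(S)=c_{gj'}<\infty$, so $t_{j'}\in I_g$. Hence $t_{j'}\in I_h$ for a marked lease $h\ne g$. By (1),
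$$c_{hj'}-c_{gj'}\le c_{gj}+c_{hj}\le r_{i-1}(j)+r_i(j).$$
So at least $i-2$ of the leases have detour at most $r_{i-1}(j)+r_i(j)$. This bounds the $(i-2)$-th smallest detour on the left side of the lemma. Summing over $i$ completes the proof. □

The following lemma is the main estimate. Its two subtracted sums are needed only in Sect. 4.

**Lemma 4** *For every choice of $R$ in Step 2.1,*
$$f(S)+\sum_{j\in M}d_j(S)\ \le\ \rho\sum_{j\in M}\alpha_j-1.24\sum_{j\notin R:\,N_j=1}\alpha_j-\sum_{j:\,N_j=2}r_2(j)+3nm\eta .$$

*Proof* For $j\in M$, put $P_j=d_j(S)+\sum_{g\in S}(\alpha_j-c_{gj})^+$. The leases of $S$ are tight, and clients outside $M$ contribute nothing to them. So the left side equals $\sum_{j\in M}P_j$.

Give weight $\lambda_g$ to the addition of $g\in\mathcal T\setminus S$. Give weight $1.24/(\delta_g+\eta)$ to the deletion of $g\in S$ if $\delta_g<\infty$, and ignore the other deletions. Let $\Delta_j$ be the weighted sum, over these moves, of the change in $\Phi_j$. There are at most $m$ moves. Each has weight at most $1.24/\eta$ and changes $\Phi$ by at least $-\eta^2$. Also $\Delta_j=0$ for $j\notin M$, because $\varphi(1)=0$. Therefore
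$$\sum_{j\in M}P_j\le\sum_{j\in M}(P_j+\Delta_j)+1.24\,m\eta. \tag{5}$$
Fix $j\in M$, and write $N=N_j$ and $r_i=r_i(j)$.

- **Case 1** $N\le1$ and $j\notin R$. Then $N=1$ and $P_j=\alpha_j$. Since $\varphi(2)=0$, we have $\Delta_j=0$. Thus $P_j+\Delta_j=\rho\alpha_j-1.24\,\alpha_j$.

- **Case 2** $N\le1$ and $j\in R$. Here $P_j=\alpha_j+(d_j(S)-\alpha_j)^+$, and no move changes the first term of $\Phi_j$. No addition increases the second term. If $d_j(S)>\alpha_j$, then every tight lease with $c_{gj}\le\alpha_j$ lies outside $S$, and adding it makes the second term zero. By Lemma 1(ii), the additions contribute at most $-(d_j(S)-\alpha_j)^+$ to $\Delta_j$.

  At most one deletion changes $d_j(S)$, namely that of a unique nearest lease $g$, and the change is at most $\delta_g$. So the deletions contribute at most $1.24(\alpha_j+\eta)$. Thus $P_j+\Delta_j\le\rho\alpha_j+1.24\,\eta$.

In the remaining cases $N\ge2$. The second term of $\Phi_j$, if present, is then zero before and after every move. We have $P_j=N\alpha_j-\sum_{i=2}^Nr_i$. By Lemma 1(i), the additions contribute at most $e_{N+1}\alpha_j$ to $\Delta_j$.

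- **Case 3** $N=2$. The deletions contribute zero, so $P_j+\Delta_j\le2\alpha_j-r_2+0.24\,\alpha_j=\rho\alpha_j-r_2$.

- **Case 4** $N\ge3$. Put $s_i=r_{i-1}+r_i+\eta$ and $a=1.24\,e_N$. By Lemma 3, the deletions contribute at most $-a\alpha_j^2\sum_{i=3}^N1/s_i$. Moreover, $r_2+r_3=s_3-\eta$ and $r_i\ge(s_i-\eta)/2$ for $i\ge4$. The inequality of arithmetic and geometric means gives
$$
\begin{aligned}
P_j+\Delta_j&\le(N+e_{N+1})\alpha_j-\Bigl(s_3+\frac{a\alpha_j^2}{s_3}\Bigr)-\sum_{i=4}^N\Bigl(\frac{s_i}2+\frac{a\alpha_j^2}{s_i}\Bigr)+m\eta\\
&\le\Bigl[N+e_{N+1}-2\sqrt a-(N-3)\sqrt{2a}\,\Bigr]\alpha_j+m\eta .
\end{aligned}
$$
  The bracket is at most $\rho$ for every $N\ge3$:
  - If $N=3$, then $a=0.2976>0.545^2$, and the bracket is at most $3.33-1.09=2.24$.
  - If $N=4$, then $a=0.4092>0.639^2$, and it is at most $4.42-3.414\cdot0.639<2.24$.
  - If $N\ge5$, then $a=0.5208>1/2$, and it is at most $3.42-\sqrt2<2.24$.

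Substitute these bounds into (5). The error terms total at most $1.24\,nm\eta+1.24\,m\eta\le3nm\eta$. □

We can now prove the first main result.

**Theorem 5** *For every $\varepsilon>0$, a solution of the TFLEWP of cost at most $2.24+\varepsilon$ times the optimal value of (2) can be computed deterministically, in time polynomial in the input size and $1/\varepsilon$. In particular, this holds for the TFLE, the FLE and the FLEWP.*

*Proof* Compute the optimal value $Z$ of (2). If $Z=0$, then each client has penalty zero or a free lease with serving cost zero. In that case we take all free leases.

Otherwise, run Algorithm 1 with $B=2Z$, $H=\lceil6nm/\varepsilon\rceil$ and the penalties $\min\{\pi_j,B\}$. The budgets are also dual feasible for the original penalties, so $\sum_j\alpha_j\le Z$. In particular, every budget is less than $B$. Hence every client outside $R$ has $\alpha_j=\pi_j$. By Lemma 4, the total cost is at most
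$$\rho\sum_{j\in M}\alpha_j+3nm\eta+\sum_{j\notin M}\alpha_j\le(\rho+\varepsilon)Z.$$
The running time follows from Lemma 2. □

## 4 A 2.63-approximation algorithm for the TRFLE

We give all clients a common penalty $\gamma$ and raise it slowly. At some point the number of clients served by Algorithm 1 reaches or passes $n-q$. We combine the solutions found just before and just after that point.

### 4.1 The algorithm

If $OPT=0$, the set of all free leases is optimal, so assume that $OPT>0$. Fix $\varepsilon\in(0,1]$ and an optimal solution that serves exactly $n-q$ clients. We guess the following three objects.

- A number $\tau$ with $\varepsilon\,OPT/16\le\tau\le\varepsilon\,OPT/8$. It suffices to try polynomially many powers of two.
- The set $J$ of clients that the optimal solution serves at cost more than $\tau$.
- The set $G$ of its leases that have price more than $\tau$ or serve a client of $J$.

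Both $J$ and $G$ have at most $16/\varepsilon$ elements. If $|J|=n-q$, then $G$ is optimal. Otherwise we form a modified instance. We delete the clients of $J$, make the leases of $G$ free, delete all other leases of price more than $\tau$, and keep $q$.

Until Theorem 10, all notation refers to the modified instance for the correct guess, and $k=n-q\ge1$. Every price is now at most $\tau$. The rest of the optimal solution serves a set $M^*$ of $k$ clients, each at cost at most $\tau$. Let $OPT'$ be its cost in the modified instance.

**Algorithm 2**

Set $B=3\tau$ and $H=36nm$, so that $12nm\eta=\tau$. Set $\sigma=\eta/(2nH^2)$.

**Phase 1. Finding two neighboring solutions.**

*Step 1.1.* For $i=0,1,\dots,2nH^3$, run Phase 1 of Algorithm 1 with all penalties equal to $\gamma_i=i\sigma$. The last of these values is $B$. Let $\alpha^i$ be the budgets, and let $R_i=\{j:\alpha^i_j<\gamma_i\}$.

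*Step 1.2.* Form a sequence of triples $(\gamma,\alpha,R)$, starting with $(\gamma_0,\alpha^0,R_0)$. From $(\gamma_i,\alpha^i,R_i)$, remove the clients of $R_i\setminus R_{i+1}$ from the third component one at a time. Then pass to $(\gamma_{i+1},\alpha^{i+1},R_i\cap R_{i+1})$. Then insert the clients of $R_{i+1}\setminus R_i$ one at a time.

*Step 1.3.* Run Phase 2 of Algorithm 1 on every triple. Find consecutive triples $(\gamma^-,\alpha^-,R^-)$ and $(\gamma^+,\alpha^+,R^+)$ whose outputs $(S^-,M^-)$ and $(S^+,M^+)$ satisfy $|M^-|<k\le|M^+|$.

**Phase 2. Combining the two solutions.**

*Step 2.1.* Put $b=k-|M^-|$ and $X=M^+\setminus M^-$. For $j\in X$, let $\ell_j=\min\{3,\max\{1,N_j(S^+)\}\}$, where $N_j$ refers to the budgets $\alpha^+$. Let $\Gamma_j$ consist of $\ell_j$ leases of $S^+$ with the smallest serving costs for $j$. For $g\in S^+$ and $y\in[0,1]^{S^+}$, define
$$\hat f_g=f_g+\sum_{j\in X:\,g\in\Gamma_j}c_{gj},\qquad Q=\sum_{g\in S^+}\hat f_g,\qquad C(y)=\sum_{j\in X}\Bigl(1-\prod_{g\in\Gamma_j}(1-y_g)\Bigr).$$

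*Step 2.2.* Let $p\in(0,1]$ be the solution of
$$\sum_{j\in X}\bigl(1-(1-p)^{\ell_j}\bigr)=b. \tag{6}$$
By bisection, find a rational $\hat p\in[p,1]$ with $(\hat p-p)Q\le\tau$. Set $y_g:=\hat p$ if $\hat f_g>0$, and $y_g:=1$ otherwise.

*Step 2.3.* While two coordinates $y_g,y_h$ lie in $(0,1)$, consider the segment in $[0,1]^{S^+}$ on which only these two vary and $\hat f_gy_g+\hat f_hy_h$ is constant. Move $y$ to an endpoint with the larger value of $C$. At the end, let $S'=\{g:y_g>0\}$.

*Step 2.4.* Output whichever of $S^+$ and $S^-\cup S'$ has the smaller cost.

### 4.2 The analysis of the feasibility

We first show that the budgets change slowly with the penalty.

**Lemma 6** *For all $i$ and $j$, we have $|\alpha^{i+1}_j-\alpha^i_j|<2\eta$.*

*Proof* Let $\Psi_i=\sum_j\psi(\alpha^i_j)$. Truncating $\alpha^{i+1}$ at $\gamma_i$ gives feasible budgets for the penalty $\gamma_i$, and the slopes of $\psi$ are at most $1/\eta$. Hence $\Psi_{i+1}-\Psi_i\le n\sigma/\eta=1/(2H^2)$. The average of the two solutions is feasible for the penalty $\gamma_{i+1}$, so
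$$\sum_j\Bigl[\psi\Bigl(\frac{\alpha^i_j+\alpha^{i+1}_j}2\Bigr)-\frac{\psi(\alpha^i_j)+\psi(\alpha^{i+1}_j)}2\Bigr]\le\frac{\Psi_{i+1}-\Psi_i}2\le\frac1{4H^2}.$$
Every summand is nonnegative by concavity. Suppose that the two budgets of some client are $a$ and $a+2s$, where $s\ge\eta$. Its summand equals
$$\frac12\int_a^{a+s}\bigl(\psi'(x)-\psi'(x+s)\bigr)\,dx.$$
For almost every $x$ in this range, $x$ and $x+s$ lie in different pieces of $\psi$. The slopes of different pieces differ by at least $1/(H^2\eta)$. So the summand is at least $1/(2H^2)$, a contradiction. □

**Lemma 7** *Every triple $(\gamma,\alpha,R)$ of Step 1.2 has the following properties.*

(i) *We have $\alpha_j<\gamma$ for $j\in R$, and $\alpha_j\ge\gamma-3\eta$ for $j\notin R$.*

(ii) *If $Y\subseteq\mathcal D$ and $\alpha_j\ge\gamma-3\eta$ for all $j\notin Y$, then $\sum_{j\in Y}\alpha_j\le OPT'+\gamma(|Y|-k)+3n\eta$.*

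*Moreover, all steps of Algorithm 2 can be carried out in polynomial time.*

*Proof* The set $R$ is contained in the set $R_i$ that belongs to the budgets of the triple. This gives the first part of (i). A client outside $R$ has budget equal to the penalty at the same grid point or at an adjacent one. Lemma 6 and $\sigma\le\eta$ give the second part.

If $j\in M^*$ is served by $g$ in the optimal solution, then
$$\alpha_j\le c_{gj}+\beta_{gj}\le2\tau. \tag{7}$$
Summing the first inequality and using (3), we get $\sum_{j\in M^*}\alpha_j\le OPT'$. The other $q$ budgets are at most $\gamma$. Hence
$$\sum_{j\in Y}\alpha_j\le OPT'+q\gamma-(n-|Y|)(\gamma-3\eta),$$
which implies (ii).

The first triple has $\alpha=0$ and $R=\emptyset$, so it yields $M=\emptyset$. The last has $\gamma=3\tau$, so (7) gives $M\supseteq R\supseteq M^*$. Thus Step 1.3 finds a pair. By Lemma 2, all $\hat f_g$ are finite. The left side of (6) increases continuously from $0$ to $|X|\ge|M^+|-|M^-|\ge b$, so $p$ exists. There are polynomially many triples, and each iteration of Step 2.3 makes one more coordinate integral. □

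### 4.3 The analysis of the approximation ratio

Write $\gamma=\gamma^+$. Define
$$(\kappa_1,\kappa_2,\kappa_3)=(1,\rho,\rho),\qquad(\theta_1,\theta_2,\theta_3)=(0,0,2),$$
$$V=\rho\,(OPT'-\gamma b),\qquad W=\gamma\sum_{j\in X}\kappa_{\ell_j},\qquad E=\gamma\sum_{j\in X}\theta_{\ell_j}.$$
We bound the costs of the two candidate solutions in terms of
$$A_1=V+W,\qquad A_2=V+p\,(A_1+E).$$

**Lemma 8** *We have $\operatorname{cost}(S^+)\le A_1+5\tau$ and $\operatorname{cost}(S^-\cup S')\le A_2+8\tau$.*

*Proof* We start with $S^+$. Let $Y=M^-\cap M^+$, so that $M^+$ is the disjoint union of $Y$ and $X$. A client outside $Y$ lies outside $R^+$ or in $R^+\setminus R^-$. The latter set has at most one element, and if it is nonempty, the two triples have the same penalty and budgets. In both cases Lemma 7(i) gives $\alpha^+_j\ge\gamma-3\eta$. Since $|Y|\le k-b$, Lemma 7(ii) yields
$$\rho\sum_{j\in Y}\alpha_j^+\le V+3\rho n\eta .$$

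Now apply Lemma 4 to the second triple. A client $j\in X\setminus R^+$ has $N_j(S^+)\ge1$, so its budget has net coefficient $\kappa_{\ell_j}$ in that lemma. At most one client of $X$ lies in $R^+$, and its coefficient is $\rho\le\kappa_{\ell_j}+1.24$. All budgets are at most $\gamma\le3\tau$. Hence
$$
\begin{aligned}
f(S^+)+\sum_{j\in M^+}d_j(S^+)+\sum_{j\in X:\,\ell_j=2}r_2(j)&\le V+W+1.24\,\gamma+3\rho n\eta+3nm\eta\\
&\le A_1+5\tau .
\end{aligned}\tag{8}
$$
Since $|M^+|\ge k$, this proves the first claim. A client with $\ell_j=3$ has $r_2(j)+r_3(j)\le2\gamma$, so (8) also gives
$$Q\le A_1+E+5\tau. \tag{9}$$

For $S^-$, apply Lemma 4 and Lemma 7(ii) with $Y=M^-$. As $\gamma^-\ge\gamma-\eta$, we obtain
$$f(S^-)+\sum_{j\in M^-}d_j(S^-)\le V+4\rho n\eta+3nm\eta\le V+\tau. \tag{10}$$

It remains to account for $S'$. After Step 2.2,
$$C(y)\ge b,\qquad\sum_g\hat f_gy_g\le pQ+\tau. \tag{11}$$
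The function $C$ is multilinear, and its mixed second derivatives are nonpositive on the cube. It is therefore convex on each segment in Step 2.3, since one coordinate rises while the other falls. So (11) still holds at the end, when at most one coordinate is fractional.

For this final $y$ and $j\in X$, put $u_j=1-\prod_{g\in\Gamma_j}(1-y_g)$, which equals $\max_{g\in\Gamma_j}y_g$. If $u_j>0$, then $u_jd_j(S')\le\sum_{g\in\Gamma_j}y_gc_{gj}$. The fractional lease, if there is one, has price at most $\tau$. Thus
$$f(S')+\sum_{j\in X:\,u_j>0}u_jd_j(S')\le\sum_g\hat f_gy_g+\tau\le pQ+2\tau. \tag{12}$$
Give weight 1 to each client of $M^-$ and weight $u_j$ to each $j\in X$. These weights lie in $[0,1]$ and total at least $k$ by (11). Hence the sum of the $k$ smallest distances to $S^-\cup S'$ is at most the weighted sum of these distances. Adding (10) and (12) and using (9) proves the second claim. □

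**Lemma 9** *We have $\min\{A_1,A_2\}\le\frac{27}{23}\,\rho\,OPT'$.*

*Proof* For $\ell=1,2,3$,
$$\kappa_\ell-\rho\bigl(1-(1-p)^\ell\bigr)\le(1-p)^2(\kappa_\ell-p\,\theta_\ell).$$
For $\ell=2$ this is an equality. For $\ell=1$ it reads $1-\rho p\le(1-p)^2$, and for $\ell=3$ it reads $\rho(1-p)^3\le(1-p)^2(\rho-2p)$. Both hold because $\rho\ge2$.

Take $\ell=\ell_j$, multiply by $\gamma$ and sum over $j\in X$. By (6),
$$A_1-\rho\,OPT'=W-\rho\gamma b\le(1-p)^2(W-pE).$$
The definitions of $A_1$ and $A_2$ give $W-pE=(1+p)A_1-A_2$. Therefore
$$\bigl[1-(1-p)^2(1+p)\bigr]A_1+(1-p)^2A_2\le\rho\,OPT'.$$
The two coefficients on the left are nonnegative. Their sum is $1-p(1-p)^2$, which is at least $23/27$ on $[0,1]$. □

**Theorem 10** *For every $\varepsilon\in(0,1]$, the TRFLE has a deterministic $\bigl(\frac{1512}{575}+\varepsilon\bigr)$-approximation algorithm that rejects at most $q$ clients. Its running time is $(n+m)^{O(1/\varepsilon)}$ times a polynomial in the input size. In particular, the TRFLE and the RFLE have polynomial-time 2.63-approximation algorithms.*

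*Proof* Run Algorithm 2 for every guess $(\tau,J,G)$, and discard a guess if some step cannot be carried out. The candidates are the set of all free leases, the sets $G$, and the sets $G\cup S$ where $S$ is the output of Algorithm 2. Return the candidate of least cost in the original instance.

Consider the correct guess. The prices of $G$ and the optimal serving costs of $J$ add up to $OPT-OPT'$. By Lemmas 8 and 9, the original cost of $G\cup S$ is at most
$$OPT-OPT'+\frac{27}{23}\,\rho\,OPT'+8\tau\le\Bigl(\frac{1512}{575}+\varepsilon\Bigr)OPT.$$
Since $1512/575<2.6296$, the choice $\varepsilon=0.0004$ gives the ratio 2.63. □

## 5 Discussions

Offline metric facility leasing does not need constant prices in order to have a constant approximation ratio, and the ratio can be taken below 3 with or without outliers. The algorithm of Theorem 5 is polynomial in $1/\varepsilon$. The enumeration in Theorem 10 makes that result mainly of theoretical interest.

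Theorem 5 bounds the integrality gap of (2) by 2.24. A lower bound follows from the priority line cover problem. There, each period $t$ has an integer demand $a_t\ge1$, and each interval $I_g$ has a price and an integer supply $s_g$. Every period $t$ must lie in a chosen interval with $s_g\ge a_t$. Chakrabarty et al. [4, Theorem 3] prove that the natural covering relaxation has integrality gap between $3/2$ and $2$.

**Proposition 11** *The integrality gap of (2) for the TFLE is at least that of priority line cover, and hence at least $3/2$.*

*Proof* Take a feasible priority line cover instance with $T$ periods, and an integer $L\ge2$. Turn each interval $I_g$ into a lease of the same price, located at the point $L^{-2s_g}$ of the real line. In period $t$, let $L^{2a_t-1}$ clients arrive at the origin.

A lease active at $t$ serves all of these clients at total cost at most $1/L$ if $s_g\ge a_t$, and at total cost at least $L$ otherwise. So the value of (2) is at most the fractional covering optimum plus $T/L$. Conversely, every leasing solution of cost less than $L$ is a cover. Let $L\to\infty$. □

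This gap exceeds the gap $1.463\ldots$ of the UFLP [10]. The proposition also shows that a ratio below 2 against (2) would improve the upper bound of [4].

We leave three questions open. Can the ratio 2.24 be lowered to 2? Is the TFLE strictly harder to approximate than the UFLP? Can the factor $27/23$ be avoided when $q$ is part of the input? For constant $q$ it can, by trying every set of outliers and applying Theorem 5.
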